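\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\re}{Re}

\title[Functional currents without spurious local minima]{Functional currents without spurious local minima: the landscape of diffeomorphic matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diffeomorphic registration with kernel norms on currents is a non-convex problem with bad local minima. We show that a signal carried by the shape can remove all of them. For curves and hypersurfaces of $\R^n$ with a non-constant real signal, and for a generic smooth translation-invariant product kernel, every critical point of the functional current distance is an exact match or a saddle of infinite index. The same kernel serves for all sources and all targets. With $N$ random Fourier features of the Gaussian kernel, every local minimizer among such hypersurfaces matches all but two features exactly, and its Gaussian distance to the target is exponentially small in $N^{1/(n+1)}$, relative to their masses. Both statements are false for hypersurfaces without signal.

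We then study a regularized large deformation model in which a closed surface and its signal evolve together. For weak regularization, all local minimizers below any prescribed energy level have a small residual, with no assumption on the deformation. The proofs combine a second-order condition of Goh type with Ax's theorem on exponential functions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Curves and surfaces are commonly compared in computational anatomy through kernel norms. Following Vaillant and Glaun\`es \cite{VG}, each shape is turned into a current, and the squared Hilbert distance from the deformed source to the target is minimized over diffeomorphisms, usually by large deformation diffeomorphic metric mapping (LDDMM) \cite{Beg}. With \emph{functional currents}, Charon and Trouv\'e \cite{CT} extended this scheme to shapes that carry a signal, and later work allowed the signal itself to evolve \cite{CCT}. The theory of these problems deals with global minimizers \cite{CCT,HC}, whereas the algorithms are descent methods, which find local minimizers at best. It is therefore important to know whether a local minimizer can fail to match the target.

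Poor local minima are regularly observed with smooth kernels, and they are a main reason for replacing kernel norms by optimal transport terms \cite{Feydy,DeLara}. Positive results concern other kinds of data. Boufad\`ene and Vialard \cite{BV} proved that the Coulomb discrepancy between probability measures has no spurious local minimum in the Wasserstein space. Their kernel is singular, and their descent path is a heat flow, which does not preserve submanifolds. Barboni, Peyr\'e and Vialard \cite{BPV} obtained convergence for labelled points when the initial loss is small enough. We know of no result excluding spurious local minima for a kernel norm on currents of curves or surfaces.

This paper proves three such results. Theorem \ref{th:generic} states that, for a generic product kernel $K_g\otimes K_f$, \emph{every local minimizer with non-constant signal is an exact match}, whatever the source and the target. Such kernels exist arbitrarily close to the Gaussian kernels of \cite{CT}. Theorem \ref{th:rff} gives an explicit counterpart for random Fourier features. Theorem \ref{th:joint} treats a regularized joint geometric and functional registration of surfaces, and bounds the residual at \emph{all} local minimizers of bounded energy, however distorted they are. The signal is essential: usual currents of hypersurfaces have spurious local minima for every kernel near the Gaussian one.

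The mechanism comes from control theory. An oscillation of the shape, suitably out of phase with an oscillation of its signal, lowers the energy unless a certain differential form vanishes along the graph of the signal. This is an analogue of Goh's condition \cite{Goh,AS}, and it is overdetermined. Chitour, Jean and Tr\'elat \cite{CJT} proved by transversality that generic driftless systems with at least three controls have no nontrivial Goh trajectory. Finitely many line integrals form the endpoint map of such a system, so their theorem is the closest antecedent of ours; see also Gassiat and Suciu \cite{GS} on the saddles of endpoint losses. Here the shapes may be surfaces, the kernel may have infinite rank, and translation invariance forbids the local perturbations on which transversality relies. We use instead the functional transcendence theorem of Ax \cite{Ax}, following an idea familiar from the theory of exponential sums \cite{Zilber}.

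Section \ref{sec:cur} sets up the problem and gives the counterexample for usual currents. Section \ref{sec:crit} derives the second-order condition and the algebraic facts which contradict it. Theorems \ref{th:generic} and \ref{th:rff} are proved in section \ref{sec:kernels}. Section \ref{sec:lddmm} turns to regularized models and to Theorem \ref{th:joint}, with the help of a result on variations of flows given in the appendix.

\section{Currents in the registration of shapes}
\label{sec:cur}

\subsection{A brief presentation of the matching problem}

Let $E=\R^n$ with $n\ge2$, and let $d\in\{1,n-1\}$. This covers all curves and surfaces in the plane and in space. The signal space is $M=\R$, except in subsection \ref{subsec:joint}. We write $z=(x,m)\in E\times M$, identify vectors with covectors, and set
\[
\kappa=n+1-d .
\]
This is the codimension of the graph of a signal. For both values of $d$,
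\begin{equation}\label{eq:dim}
\dim\Lambda^{d+1}(E\times\R)=\binom{n+1}{d+1}\ge\kappa+1 .
\end{equation}

A \emph{functional shape} is a pair $(X,f)$, where $X\subset E$ is the image of a compact oriented smooth $d$-manifold under a bi-Lipschitz embedding and $f:X\to M$ is Lipschitz. The manifold may be disconnected and may have a boundary. We call the shape \emph{closed} if it has no boundary, and \emph{textured} if $f$ is not locally constant. A diffeomorphism acts by $\phi\cdot(X,f)=(\phi(X),f\circ\phi^{-1})$.

A \emph{functional current}, or fcurrent, is here a compactly supported finite measure $r$ on $E\times M$ with values in $\Lambda^dE$. Its mass $\mathbf M(r)$ is its total variation. It acts on the $d$-forms of $E\times M$ that do not contain $dm$. The fcurrent of a shape \cite{CT} is
\[
C_{(X,f)}(\omega)=\int_X\omega_{(x,f(x))}=\int_\Gamma\omega ,
\]
where $\Gamma$ is the graph of $f$.

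By a \emph{kernel} we mean a smooth even function $K$ on $E\times\R$, with values in the symmetric endomorphisms of $\Lambda^dE$, such that $K(z-z')$ is positive semi-definite as a kernel. It defines the seminorm $\|r\|_{W'}^2=r(K*r)$. Supports are compact, so we do not ask $K$ to vanish at infinity. Kernels carry the topology of $C^\infty$ convergence on compact sets. A \emph{product kernel} has the form $K_g(x)K_f(m)$, where both factors are smooth, even and positive semi-definite and $K_f$ is real-valued. It is \emph{scalar} if the values of $K_g$ are multiples of the identity.

Given a target fcurrent $S$, the attachment term is
\[
\En(X,f)=\tfrac12\|C_{(X,f)}-S\|_{W'}^2 .
\]

\begin{de}
For $v\in C_c^\infty(E,E)$, let $\delta\En(v)$ and $\delta^2\En(v)$ be the first two derivatives of $s\mapsto\En(\exp(sv)\cdot(X,f))$ at $0$. The shape is \emph{critical} if $\delta\En=0$. Its \emph{index} is the supremum of the dimensions of the subspaces on which the quadratic form $\delta^2\En$ is negative definite.
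\end{de}

A local minimizer in an orbit is critical and has index zero, even if it is only compared with $C^\infty$-small deformations of itself.

\subsection{Local minima and the limitations of usual currents}

A shape with signal $0$ is a usual current. For hypersurfaces, no small change of the Gaussian kernel rids this case of local minima.

\begin{prop}\label{prop:trap}
Let $d=n-1$. There are a smooth hypersurface $Y$, isotopic to a round sphere, a number $c>0$ and a neighbourhood of the Gaussian kernel with the following property. For every kernel in this neighbourhood and $S=C_{(Y,0)}$, the orbit of $(Y,0)$ contains a local minimizer with $\En\ge c$.
\end{prop}

\begin{proof}
Identify $\Lambda^{n-1}E$ with $E$. The current of a boundary $\partial A$ is $-\nabla1_A$. If $Y=\partial A'$, the energy of $\partial A$ is therefore the value at $\rho=1_A$ of the convex function
\[
\En(\rho)=\tfrac12\int(\rho-1_{A'})\,u_\rho,\qquad u_\rho=H*(\rho-1_{A'}),\qquad H=-\sum_{i,j}\partial_i\partial_jK^{ij}(\cdot,0).
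\]
First let $K(x,0)=e^{-|x|^2}\Id$, and let $A'$ be
\[
A_0'=\{R-1<|x|<R\}\cup\{R+1<|x|<2R\}.
\]
Let $\rho$ be the indicator of the ball of radius $R+t$. As $R\to\infty$, the value of $u_\rho$ at $|x|=R+s$ converges, locally in $C^1$ with respect to $(s,t)$, to a positive multiple of
\[
G'(s-t)-G'(s)+G'(s+1)+G'(s-1),\qquad G(s)=e^{-s^2}.
\]
This function vanishes at the origin. There its $s$-derivative is $2G''(1)>0$, and its derivative along $s=t$ is $2G''(1)+2>0$. Hence, for a large $R$, there is a ball $A_0$ such that $u_0=u_{1_{A_0}}$ vanishes on $\partial A_0$ and has positive radial derivative there. Clearly $\En(1_{A_0})>0$.

Let $U$ be a thin shell around $\partial A_0$, and let $\mathcal C$ be the weak-$*$ compact convex set of functions $0\le\rho\le1$ that equal $1_{A_0}$ outside $U$. Since
\[
\En(\rho)\ge\En(1_{A_0})+\int u_0(\rho-1_{A_0}),
\]
the only minimizer in $\mathcal C$ is $1_{A_0}$.

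Now let $K$ approach the Gaussian kernel, and let $A'$ approach $A_0'$ in $L^1$ within a fixed ball. The minimizers $\rho$ in $\mathcal C$ then converge weakly to $1_{A_0}$, so $u_\rho\to u_0$ in $C^1(\overline U)$. Thus $\{u_\rho=0\}\cap U$ is eventually a smooth radial graph $X$, which is $C^1$-close to $\partial A_0$. Optimality forces $\rho=1_{\{u_\rho<0\}}$ in $U$, so $\rho$ is the indicator of the interior of $X$. Small deformations of this set stay in $\mathcal C$. Hence $X$ is a local minimizer, with energy close to $\En(1_{A_0})$.

Finally, $A'$ can be chosen isotopic to a ball: drill a thin hole through each shell of $A_0'$, join the two pieces by a thin tube and round the corners.
\end{proof}

\section{Second variation and basic properties of critical shapes}
\label{sec:crit}

\subsection{An overdetermined condition}

To a shape and a target we associate the residual $r=C_{(X,f)}-S$, the form $\omega=K*r$ and its exterior derivative $\Omega=d\omega$. The derivative is taken in $E\times\R$, so $\Omega$ contains the term $dm\wedge\partial_m\omega$.

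\begin{prop}\label{prop:goh}
If $(X,f)$ is critical and has finite index, then all components of $\Omega$ vanish at $(x,f(x))$, for almost every $x\in X$ such that $d_xf\ne0$.
\end{prop}

\begin{proof}
We use fields $v$ supported away from $\partial X$, viewed as fields on $E\times\R$. By the formulas of Cartan and Stokes,
\[
\delta\En(v)=\int_\Gamma\iota_v\Omega,\qquad
\delta^2\En(v)=\int_\Gamma\iota_vd\iota_v\Omega+\|\dot C_v\|_{W'}^2,
\]
where $\dot C_v(\theta)=\int_\Gamma\iota_vd\theta$. As $K$ is smooth, $\|\dot C_v\|_{W'}^2\le C\|v\|_\infty^2$.

Let $T$ be the tangent plane of $\Gamma$, which exists almost everywhere and projects isomorphically onto that of $X$. Since $\Gamma$ projects injectively to $E$, criticality gives, almost everywhere,
\begin{equation}\label{eq:first}
\Omega(a,t_1,\dots,t_d)=0\qquad(a\in E,\ t_i\in T).
\end{equation}

Take $v=\alpha a+\beta b$, where $a,b\in E$ are constant and $\alpha,\beta$ are functions of $x$. Since $d\iota_a\Omega=\partial_a\Omega$,
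\[
\iota_vd\iota_v\Omega=\iota_{\nabla_vv}\Omega+(\alpha\,d\beta-\beta\,d\alpha)\wedge\iota_b\iota_a\Omega+\iota_v(\alpha\,\partial_a\Omega+\beta\,\partial_b\Omega).
\]
The first term has integral zero by criticality. For a cutoff $\chi$, a vector $e\in E$ and $t\in\R$, choose $\alpha=\chi\cos(t\,e\cdot x)$ and $\beta=\chi\sin(t\,e\cdot x)$. Then
\begin{equation}\label{eq:osc}
\int_\Gamma\iota_vd\iota_v\Omega=t\int_\Gamma\chi^2\,e\wedge\iota_b\iota_a\Omega+O(1)\qquad(|t|\to\infty).
\end{equation}

Suppose that the restriction of $e\wedge\iota_b\iota_a\Omega$ to $\Gamma$ is not zero almost everywhere. It defines a nonzero measure without atoms on $X$. For any $p$, there are thus cutoffs $\chi_1,\dots,\chi_p$ with disjoint supports for which the coefficient of $t$ in \eqref{eq:osc} is nonzero. Let $v_1,\dots,v_p$ be the corresponding fields, with large frequencies of suitable signs. On their span, the first term of $\delta^2\En$ is diagonal with arbitrarily negative entries, while the second stays bounded. So the index is infinite, contrary to the assumption.

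Hence $e\wedge\iota_b\iota_a\Omega$ vanishes on $T$ for all $e,a,b$, almost everywhere. The covectors $e$ restrict to all linear forms on $T$, so
\begin{equation}\label{eq:second}
\Omega(a,b,t_2,\dots,t_d)=0\qquad(a,b\in E,\ t_i\in T).
\end{equation}
Where $df\ne0$ we have $E+T=E\times\R$. By \eqref{eq:first}, equation \eqref{eq:second} then holds for all $a,b\in E\times\R$. If $d=1$, this says that $\Omega=0$. If $d=n-1$, complete a basis of $T$ by two vectors. Any $d+1$ vectors of the resulting basis include at least $d-1$ vectors of $T$, and again $\Omega=0$.
\end{proof}

By \eqref{eq:dim}, this imposes more than $\kappa$ equations on a set of codimension $\kappa$. We need to record the size of this set in a way that passes to limits. For an integer $p\ge1$, let $\mathcal N_p$ be the set of probability measures $\nu$ on the closed ball of radius $p$ in $E\times\R$ such that
\[
\nu(B(x,\rho)\times\R)\le p\rho^d,\qquad\nu(E\times I)\le p|I|
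\]
for all open balls $B(x,\rho)\subset E$ and all open intervals $I$. This set is weak-$*$ compact. We call a measure \emph{spread} if it belongs to some $\mathcal N_p$.

\begin{cor}\label{cor:spread}
If a textured shape is critical and has finite index, then $\Omega$ vanishes on the support of a spread measure.
\end{cor}

\begin{proof}
The set $X'=\{df\ne0\}$ has positive $\HH^d$ measure. By the coarea formula, the image of $\HH^d|_{X'}$ under $f$ has a density. Restrict $\HH^d|_{X'}$ to the preimage of a set of positive mass on which this density is bounded, lift the result to $\Gamma$, and normalize. The bound on balls holds because $X$ is a compact Lipschitz manifold.
\end{proof}

The zero set of a real analytic map is a countable union of connected analytic submanifolds \cite{BM}. If it carries a spread measure, one of these submanifolds $\Sigma$ has positive measure, and therefore
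\begin{equation}\label{eq:sigma}
\dim\Sigma\ge d,\qquad\text{neither $x$ nor $m$ is constant on $\Sigma$.}
\end{equation}

\subsection{Zero sets of trigonometric forms}

We use Ax's theorem \cite[Theorem 3]{Ax} in the following form. Let $\mathbb F$ be a field with derivations $D_a$ whose common kernel is $\CC$. Let $\ell_1,\dots,\ell_p\in\mathbb F$ be $\Q$-linearly independent modulo $\CC$, and let $y_j\in\mathbb F\setminus\{0\}$ satisfy $D_ay_j=y_jD_a\ell_j$ for all $a$ and $j$. Then
\[
\trdeg_\CC\CC(\ell,y)\ge p+\operatorname{rank}(D_a\ell_j).
\]

Call frequencies $k_1,\dots,k_N\in E$ and $\mu_1,\dots,\mu_L\in\R$ \emph{free} if the $\mu_l$ are $\Q$-linearly independent and the $nN$ coordinates of the $k_j$ are algebraically independent over $\Q(\mu_1,\dots,\mu_L)$. Almost every choice is free. We write
\[
y_j=e^{ik_j\cdot x},\qquad u_l=e^{i\mu_lm}.
\]

\begin{prop}\label{prop:ax}
Let the frequencies be free. Let $\Sigma\subset E\times\R$ be a connected analytic submanifold of dimension at least $d$ on which $x$ is not constant. Then there is a set $I\subset\{1,\dots,N\}$, missing at most $\kappa$ indices, such that the functions $y_j|_\Sigma$, $j\in I$, are algebraically independent over $\CC(u|_\Sigma)$. If $m$ is constant on $\Sigma$, then $\kappa$ can be replaced by $\kappa-1$.
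\end{prop}

\begin{proof}
Replace $\Sigma$ by a coordinate ball. Let $\mathbb F$ be the fraction field of its complex-valued analytic functions, with the coordinate derivations. After adding frequencies we may assume that $N\ge n$, so that the $k_j$ span $E$.

Suppose that $m$ is not constant. Let $\ell$ be the family of the $N+L$ functions $ik_j\cdot x$ and $i\mu_lm$. Choose a basis of their rational relations modulo constants:
\[
k^{(q)}\cdot x+\mu^{(q)}m=\text{const},\qquad k^{(q)}=\sum_ja_j^{(q)}k_j,\qquad\mu^{(q)}=\sum_lb_l^{(q)}\mu_l,\qquad1\le q\le\rho .
\]
The rational vectors $a^{(q)}$ are linearly independent, since the functions $\mu_lm$ alone satisfy no relation. Consequently the coordinates of the $k^{(q)}$ are algebraically independent over $\Q(\mu)$. In particular, any $n$ or fewer of the $k^{(q)}$ are linearly independent.

We claim that $\rho\le n$. Otherwise consider $n+1$ of the relations. If all their $\mu^{(q)}$ vanish, then $x$ is constant on $\Sigma$. If not, the determinant of the covectors $(k^{(q)},\mu^{(q)})$ is a nonzero polynomial over $\Q(\mu)$ in the coordinates of the $k^{(q)}$. It is then nonzero, and $\Sigma$ is a point. Both conclusions are excluded.

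So $\Sigma$ lies in an affine subspace of dimension $n+1-\rho$, and $\trdeg\CC(\ell)\le n+1-\rho$. Apply Ax's theorem to a maximal subfamily of $\ell$ that is independent modulo constants. It has $N+L-\rho$ elements and its Jacobian has rank $\dim\Sigma$. Hence
\[
\trdeg_\CC\CC(y,u)\ge(N+L-\rho)+d-(n+1-\rho)=N+L-\kappa .
\]
The $y_j$ thus have transcendence degree at least $N-\kappa$ over $\CC(u)$, and we extract a transcendence basis from them.

If $m$ is constant, use only the functions $ik_j\cdot x$. Then $\rho<n$, $\trdeg\CC(\ell)\le n-\rho$, and the same computation gives $\trdeg\CC(y)\ge N-(n-d)$.
\end{proof}

\begin{cor}\label{cor:ax}
In the setting of Proposition \ref{prop:ax}, suppose that
\begin{equation}\label{eq:rel}
\sum_{j=1}^N\big(W_j^+(u)\,y_j+W_j^-(u)\,y_j^{-1}\big)=0\quad\text{on }\Sigma,
\end{equation}
where the $W_j^\pm$ are vector-valued Laurent polynomials.
\begin{enumerate}
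\item[(a)] Suppose that $W_j^\pm=a_j^\pm(u)w_j$, with scalar monomials $a_j^\pm$ and constant vectors $w_j$, any $\kappa+1$ or fewer of which are linearly independent. Then at most $\kappa$ of the $a_j^+$ are nonzero.
\item[(b)] Suppose that $m$ is not constant on $\Sigma$. Then for distinct $j_0,\dots,j_\kappa\in I$, every minor of order $\kappa+1$ of $(W_{j_0}^+,\dots,W_{j_\kappa}^+)$ is the zero Laurent polynomial.
\end{enumerate}
\end{cor}

\begin{proof}
(a) For $j\in I$, apply to \eqref{eq:rel} a linear form that kills all $w_i$ with $i\notin I$, but not $w_j$. This gives a relation over $\CC(u)$ between the $y_i^{\pm1}$, $i\in I$. It must be trivial, so $a_j^+=0$.

(b) For $j\in I$, the derivation $D_j=y_j\,\partial/\partial y_j$ of $\CC(u)(y_i:i\in I)$ extends to the algebraic extension $\CC(u,y)$. Put $V_i=W_i^+y_i-W_i^-y_i^{-1}$. Applying $D_j$ to \eqref{eq:rel} gives
\[
V_j=-\sum_{i\notin I}\frac{D_jy_i}{y_i}\,V_i .
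\]
So the $V_j$ span a space of dimension at most $\kappa$, and the minors of order $\kappa+1$ of $(V_{j_0},\dots,V_{j_\kappa})$ vanish. Their coefficients of $y_{j_0}\cdots y_{j_\kappa}$ are the minors in the statement, which therefore vanish in $\CC(u)$. Finally, the $u_l$ are algebraically independent, because $m$ ranges over an interval and the $\mu_l$ are $\Q$-linearly independent.
\end{proof}

\section{Kernels without spurious local minima}
\label{sec:kernels}

\subsection{Generic product kernels}

The pairs $(K_g,K_f)$ form a closed subset of a Fr\'echet space, and so do the scalar pairs. Both are Baire spaces.

\begin{theo}\label{th:generic}
\leavevmode
\begin{enumerate}
\item[(a)] There is a dense $G_\delta$ set of pairs $(K_g,K_f)$ with the following property. For every target $S$, every textured critical shape either satisfies $C_{(X,f)}=S$ or has infinite index.
\item[(b)] The same holds for a dense $G_\delta$ set of scalar pairs, provided that $X$ is closed and $S=C_{(Y,g)}$, where $Y$ is closed and has no nonempty open subset contained in an affine $d$-plane.
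\end{enumerate}
In particular, every textured local minimizer is an exact match.
\end{theo}

\begin{proof}
Let $\mathcal P$ be the cone of positive semi-definite endomorphisms of $\Lambda^dE$ in case (a), and of nonnegative multiples of the identity in case (b). Write $\hat r(k,\mu)=\int e^{-i(k\cdot x+\mu m)}dr$. A \emph{witness} for an fcurrent $r$ consists of a number $\mu$ and of $\kappa+1$ pairs $(k_q,P_q)\in E\times\mathcal P$ such that the vectors
\begin{equation}\label{eq:witness}
(k_q,\mu)\wedge P_q\hat r(k_q,\mu),\qquad0\le q\le\kappa,
\end{equation}
are linearly independent over $\CC$. By Corollary \ref{cor:spread}, two facts suffice. First, for a generic kernel, $d(K*r)$ does not vanish on the support of any spread measure when $r$ has a witness. Second, every nonzero residual has a witness.

\emph{Step 1: genericity.} The fcurrents with mass and support bounded by a given integer form a weak-$*$ compact metrizable set, in which having a witness is an open condition. So the fcurrents with a witness form a countable union of compact sets $\mathcal R$, each with bounded masses and supports. For such a set and an integer $p$, let $\mathcal O$ be the set of pairs $(K_g,K_f)$ for which
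\[
\int|d(K*r)|^2\,d\nu>0\qquad\text{for all }(r,\nu)\in\mathcal R\times\mathcal N_p .
\]
The integral is jointly continuous and $\mathcal R\times\mathcal N_p$ is compact, so $\mathcal O$ is open. By Baire's theorem it remains to show that it is dense.

By compactness, there is a finite list of witnesses such that every $r\in\mathcal R$ has one in the list. This remains true when their frequencies are slightly moved. By Bochner's theorem, any pair can be approximated by finite sums
\[
K_g(x)=\sum_{j=1}^NP_j\cos(k_j\cdot x),\qquad K_f(m)=\sum_{l=1}^Lb_l\cos(\mu_lm),\qquad P_j\in\mathcal P,\quad b_l>0 .
\]
For each witness in the list, add its frequency $\mu$ to $K_f$, and add $\kappa+1$ copies of its family $(k_q,P_q)$ to $K_g$, all with small positive weights. Then move all the frequencies slightly so that they become free.

We claim that the resulting pair lies in $\mathcal O$. For $r\in\mathcal R$, the form $d(K*r)$ is a sum as in \eqref{eq:rel}, with
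\[
W_j^+(u)=\frac i4\sum_{l}\sum_\pm b_l\,u_l^{\pm1}\,(k_j,\pm\mu_l)\wedge P_j\hat r(k_j,\pm\mu_l).
\]
If it vanished on the support of a spread measure, it would vanish on some $\Sigma$ satisfying \eqref{eq:sigma}. Take a witness for $r$ in the list, with signal frequency $\mu_l$. The set $I$ of Proposition \ref{prop:ax} misses at most $\kappa$ indices, so it contains an entire copy $j_0,\dots,j_\kappa$ of this witness. In a minor of $(W_{j_0}^+,\dots,W_{j_\kappa}^+)$, the coefficient of $u_l^{\kappa+1}$ is a nonzero multiple of the corresponding minor of \eqref{eq:witness}. One of these is nonzero, which contradicts Corollary \ref{cor:ax}(b).

\emph{Step 2: witnesses in case} (a). If $r\ne0$, there are $\mu\ne0$ and a nonempty open set of $k$ for which $\hat r(k,\mu)\ne0$. For such $k$, the vectors $(\xi\otimes\xi)\hat r(k,\mu)$, $\xi\in\Lambda^dE$, span $\Lambda^dE\otimes\CC$. The covectors $(k,\mu)$ span $E\times\R$. Hence the vectors of the form \eqref{eq:witness} span $\Lambda^{d+1}(E\times\R)\otimes\CC$, and \eqref{eq:dim} provides a witness.

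\emph{Step 3: witnesses in case} (b). Suppose that $r=C_{(X,f)}-C_{(Y,g)}$ has none. Then for each $\mu$ the space
\[
U_\mu=\operatorname{span}_\CC\{(k,\mu)\wedge\hat r(k,\mu):k\in E\}
\]
has dimension at most $\kappa$. Choose a measurable unit tangent $d$-vector $\tau$ on the rectifiable set $X\cup Y$. The projection of $e^{-i\mu m}r$ to $E$ is $r_\mu=\rho_\mu\tau\,\HH^d|_{X\cup Y}$, where
\[
\rho_\mu=\epsilon_Xe^{-i\mu f}-\epsilon_Ye^{-i\mu g}
\]
and $\epsilon_X,\epsilon_Y\in\{0,\pm1\}$ record membership and orientation.

Let $\mu\neq0$. By Fourier inversion, $\int(i\,d\varphi+\mu\varphi\,dm)\wedge dr_\mu\in U_\mu$ for all $\varphi\in C_c^\infty(E)$. Apply this to $\varepsilon^{1-d}\varphi((x-x_0)/\varepsilon)$ and let $\varepsilon\to0$. For almost every $x_0$ with $\rho_\mu(x_0)\ne0$, we obtain $e\wedge\tau(x_0)\in U_\mu$, where $e$ is the integral of $\nabla\varphi$ over the tangent plane. Every normal vector $e$ arises in this way, so $U_\mu$ contains an $(n-d)$-dimensional space of forms without $dm$.

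On the other hand, the $dm$ components of $U_\mu$ contain the values of $r_\mu$. They therefore contain $\tau(x)$ for almost every $x$ with $\rho_\mu(x)\ne0$. As $\dim U_\mu\le n-d+1$, the $d$-vector $\tau$ is constant up to sign on $\{\rho_\mu\ne0\}$, apart from a null set.

Let $\Delta$ be the set of $x$ for which the analytic function $\mu\mapsto\rho_\mu(x)$ is not identically zero. By Fubini's theorem, there is $\mu\ne0$ such that $\rho_\mu\ne0$ almost everywhere on $\Delta$. So $\tau=\pm\tau_0$ almost everywhere on $\Delta$, for a fixed $\tau_0$. The current $r_0=C_X-C_Y$ is then $\tau_0$ times a scalar measure. It has no boundary, so this measure is invariant under translations along $\tau_0$. Having compact support, it is zero.

Thus $X=Y$, with the same orientation. The open subset $\{f\ne g\}$ of $Y$ has constant tangent plane almost everywhere, so each of its components lies in an affine $d$-plane. It is therefore empty, and $r=0$.
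\end{proof}

For the kernels of part (a), the proof gives $K*r\ne0$ whenever $r\ne0$, so $\|\cdot\|_{W'}$ is a true norm on fcurrents. If the target lies in the orbit of a textured source, all local minimizers in that orbit are global. If it does not, the orbit contains no local minimizer.

\subsection{Random features and control of the Gaussian norm}

Let $\|\cdot\|_G$ be the norm given by a product of scalar Gaussian kernels with arbitrary scales, as in \cite{CT}. Following Rahimi and Recht \cite{RR}, draw $\zeta_j=(k_j,\mu_j)$ from the spectral measure of this kernel. Draw also standard Gaussian vectors $\xi_j\in\Lambda^dE$, all variables being independent, and put $\theta_j=e^{i\zeta_j\cdot z}\xi_j$. The kernel
\[
K_N(z)=\frac1N\sum_{j=1}^N\cos(\zeta_j\cdot z)\,\xi_j\otimes\xi_j
\]
gives $\|r\|_{W'}^2=\frac1N\sum_j|r(\theta_j)|^2$, whose expectation is $\|r\|_G^2$.

\begin{theo}\label{th:rff}
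Let $\En$ be defined by $K_N$.
\begin{enumerate}
\item[(a)] Almost surely, for every target $S$ and every textured critical shape of finite index, $C_{(X,f)}(\theta_j)=S(\theta_j)$ for all but at most $\kappa$ indices $j$.
\item[(b)] For every $R$ there are $c,C>0$, independent of $N$, such that the following holds with probability at least $1-Ce^{-cN}$. All shapes and targets as in \emph{(a)} whose fcurrents are supported in the ball of radius $R$ satisfy
\[
\|C_{(X,f)}-S\|_G\le C\big(\Vol(X)+\mathbf M(S)\big)\exp\big(-cN^{1/(n+1)}\log N\big).
\]
\end{enumerate}
\end{theo}

\begin{proof}
(a) Almost surely the frequencies are free. The forms $\zeta\wedge\xi$ span $\Lambda^{d+1}(E\times\R)$. By \eqref{eq:dim}, any $\kappa+1$ or fewer of the $\zeta_j\wedge\xi_j$ are therefore almost surely independent. We have
\[
\Omega=\frac1N\re\sum_ji\,\overline{r(\theta_j)}\,u_jy_j\;\zeta_j\wedge\xi_j .
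\]
By Corollary \ref{cor:spread}, this form vanishes on some $\Sigma$ satisfying \eqref{eq:sigma}, and Corollary \ref{cor:ax}(a) applies.

(b) We may take $N$ large. It suffices to bound $\|r\|_G$ for all $r$ of mass at most $1$, supported in the ball of radius $R$, that annihilate all but $\kappa$ features. Let $T$ be the Taylor polynomial of degree $p$ of $\zeta\mapsto\hat r(-\zeta)$ at $0$. Then
\[
|\hat r(-\zeta)-T(\zeta)|\le t\,|\zeta|^{p+1},\qquad t=R^{p+1}/(p+1)!.
\]
Put $Q(\zeta,\xi)=|\xi\cdot T(\zeta)|^2$. Let $B$ be the unit ball in the variables $(\zeta,\xi)$, and let $\beta>0$ be its probability. The set $B\cap\{Q>t^2\}$ contains at most $\kappa$ sample points.

The polynomials $Q-t^2$ lie in a fixed vector space of dimension at most $Cp^{n+1}$, which bounds the Vapnik--Chervonenkis dimension of these sets. For a class of dimension $h$, empirical and true probabilities differ uniformly by at most $C\sqrt{h/N}+\delta$, outside an event of probability $e^{-2N\delta^2}$ \cite[Chapters 2--4]{DL}. Take $p=\lfloor c_1N^{1/(n+1)}\rfloor$ with $c_1$ small. Outside an event of probability $e^{-cN}$, all the sets $B\cap\{Q>t^2\}$ under consideration then have probability at most $\beta/2$. So the Lebesgue measure of $B'=B\cap\{Q\le t^2\}$ is bounded below.

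The Remez inequality of \cite{BG} reads $\sup_B|Q|\le(C|B|/|B'|)^{\deg Q}\sup_{B'}|Q|$. Together with Chebyshev's bound along lines through the origin, it gives everywhere
\[
Q(\zeta,\xi)\le C^pt^2(1+|\zeta|+|\xi|)^{2p+2}.
\]
Taking Gaussian expectations in $(\zeta,\xi)$, we conclude that
\[
\|r\|_G\le(\mathbb EQ)^{1/2}+t\,(\mathbb E|\zeta|^{2p+2})^{1/2}\le C^pp^{p/2}\,t\le C_1^p\,p^{-p/2}.\qedhere
\]
\end{proof}

For hypersurfaces, $\kappa=2$. Since $K_N$ converges almost surely to the Gaussian kernel, Proposition \ref{prop:trap} shows that both theorems fail for hypersurfaces with constant signal.

For curves in dimension $n\ge3$, on the other hand, Theorem \ref{th:rff} needs no texture, and so it applies to usual currents of space curves and fiber bundles. Indeed, on an arc with constant signal, \eqref{eq:second} still says that the part of $\Omega$ without $dm$ vanishes. Any $n$ of the $k_j\wedge\xi_j$ are almost surely independent, because $\binom n2\ge n$. By the last assertion of Proposition \ref{prop:ax}, the proof of Corollary \ref{cor:ax}(a) applies with $\kappa-1=n-1$ in place of $\kappa$.

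\section{Large deformation matching with fcurrents: two models}
\label{sec:lddmm}

In practice a kinetic energy is added to the attachment term. Let $V$ be a Hilbert space of vector fields on $E\times M$ of the form $(v(x),\eta(x,m))$, continuously embedded in $C_b^4$. For $w\in L^2([0,1],V)$, let $\Phi^w$ be the flow at time $1$. It maps graphs to graphs, and so acts on functional shapes. Local minimizers are understood in the norm of $L^2([0,1],V)$.

\subsection{Geometric transport}

We first take $\eta=0$, which is the model used for the experiments of \cite{CT}. Assume that the restrictions of the fields of $V$ to each closed ball are dense in $C^2$, as is the case for a Gaussian deformation kernel.

\begin{cor}\label{cor:lddmm}
Let the kernel, the textured source $(X,f)$ and the target $S$ be as in either part of Theorem \ref{th:generic}. Let $\lambda_i\downarrow0$, and let $w^i$ be local minimizers of
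\[
\lambda_i\int_0^1\|w_t\|_V^2\,dt+\En(\Phi^w\cdot(X,f))
\]
with bounded values. Suppose that the resulting maps $\phi_i:X\to E$ are uniformly bounded and uniformly bi-Lipschitz. Then $\En(\phi_i\cdot(X,f))\to0$, and every uniform limit point of $(\phi_i)$ matches $S$ exactly.
\end{cor}

\begin{proof}
Along a subsequence, $\phi_i$ converges uniformly to a bi-Lipschitz map $\phi$. Push-forwards of Lipschitz manifolds are weakly continuous under uniform convergence with bounded Lipschitz constants \cite[4.1.14]{Federer}. Hence the fcurrents converge weakly to that of the textured shape $\phi\cdot(X,f)$, with bounded masses and supports.

The derivatives in Proposition \ref{prop:transfer} are integrals of uniformly convergent continuous functions against products of these measures and of $S$. Passing to the limit gives $\delta\En(h)=0$ and $\delta^2\En(h)\ge0$ at $\phi\cdot(X,f)$, for all $h\in V$. Both expressions are continuous for the $C^2$ norm on a ball. The limit shape is thus critical with index zero, and Theorem \ref{th:generic} applies.
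\end{proof}

\subsection{Simultaneous geometric and functional registration of surfaces}
\label{subsec:joint}

Corollary \ref{cor:lddmm} leaves room for bad local minimizers that degenerate as $\lambda\to0$. We now exclude them for surfaces whose signal may change, as in the metamorphosis models \cite{TY,CCT}.

Let $n\ge3$ and $d=n-1$, and identify $\Lambda^{n-1}E$ with $E$. The signal space is $M=\R/2\pi\mathbb Z$; a bounded real signal can be placed in an arc of this circle. Fix a bounded connected open set $D\subset E$. Shapes are boundaries $X=\partial A$ of Lipschitz domains $A\Subset D$, oriented outwards, with Lipschitz signals that may be constant. We assume that the geometric components of the fields of $V$ vanish outside $D$, and that $V$ contains all smooth fields $(v(x),\eta(x,m))$ with compact support in $D\times M$. Sobolev spaces of high order have these properties.

We use $N$ features
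\[
\theta_j(x,m)=\theta_j^0(x)+\sum_{l=1}^3e^{i(k_{jl}\cdot x+\mu_{jl}m)}\xi_{jl},
\]
where the $\theta_j^0$ are arbitrary smooth fields and the $\mu_{jl}$ are nonzero integers. We require the coordinates of the $k_{jl}$ to be algebraically independent, and any three of the $\xi_{jl}\in E$ to be linearly independent. Gaussian draws satisfy this almost surely. Let $F(X,f)=(C_{(X,f)}(\theta_j))_j\in\CC^N$, and let $F_*\in\CC^N$ be the features of the target.

Two terms are added to the energy. The first is a smooth function $\Psi:(0,|D|)\to[0,\infty)$ of the enclosed volume, tending to infinity at both ends. The second is a weak penalty on the area. We set
\begin{gather*}
P(X,f)=\tfrac12|F(X,f)-F_*|^2+\Psi(|A|)+\varepsilon\log(1+\Vol(X)),\\
J(w)=\lambda\int_0^1\|w_t\|_V^2\,dt+P(\Phi^w\cdot(X,f)).
\end{gather*}
Global minimizers exist by the usual weak continuity of flows \cite{Younes}.

For $r\in\CC^N$, put
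\[
b_r=\re\sum_j\bar r_j\theta_j,\qquad g_r(x)=\min_{m\in M}|\partial_mb_r(x,m)|^2 .
\]
Ax's theorem enters through a weighted isoperimetric inequality.

\begin{prop}\label{prop:iso}
For every $v_0>0$ there is $c>0$ such that
\[
\int_Dg_r\,d|\nabla1_A|\ge c|r|^2
\]
for all $r\in\CC^N$ and all sets $A\subset D$ of finite perimeter with $v_0\le|A|\le|D|-v_0$.
\end{prop}

\begin{proof}
Otherwise there are unit vectors $r_i\to r$ and sets $A_i$ for which the integrals tend to $0$. The field $\partial_mb_r$ has at least three nonzero modes. By Corollary \ref{cor:ax}(a), with $\kappa=2$ and $u=e^{im}$, its zero set contains no analytic submanifold of dimension $n-1$ or more. Note that $x$ could not be constant on such a submanifold, since $n\ge3$.

The closed set $Z=\{g_r=0\}$ therefore satisfies $\HH^{n-1}(Z)=0$, so $D\setminus Z$ is connected and has full measure in $D$. On each compact subset of $D\setminus Z$, the $g_{r_i}$ are eventually bounded below, and the perimeter of $A_i$ there tends to $0$. By compactness in $BV$, a subsequence of $1_{A_i}$ converges in $L^1(D)$ to the constant $0$ or $1$. This contradicts the bounds on $|A_i|$.
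\end{proof}

\begin{theo}\label{th:joint}
For every level $J_0$ there is a constant $C$ with the following property. For each $\varepsilon\in(0,1]$ there is $\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$, all sources and all $F_*$, every local minimizer $w$ of $J$ with $J(w)\le J_0$ satisfies
\[
|F(\Phi^w\cdot(X,f))-F_*|\le C\varepsilon .
\]
\end{theo}

\begin{proof}
Fix $\varepsilon$ and consider local minimizers with $J\le J_0$ and $\lambda_i\to0$. Their sources and targets may vary. Let $(\partial A_i,f_i)$ be the deformed shapes, $c_i$ their fcurrents and $r_i\in\CC^N$ the residuals. The $r_i$ are bounded. Arguing by contradiction, it suffices to prove $|r|\le C\varepsilon$ for every limit point $r$, with $C$ independent of $\varepsilon$ and of the sequence. We may assume that $r_i\to r\ne0$.

\emph{Step 1: compactness.} We have $\Vol(\partial A_i)\le e^{J_0/\varepsilon}$ and $v_0\le|A_i|\le|D|-v_0$, where $v_0>0$ does not depend on $\varepsilon$. Along a subsequence,
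\[
c_i\rightharpoonup c,\qquad1_{A_i}\to1_A\ \text{in }L^1,\qquad
\sigma_i:=\frac{\HH^{n-1}|_{\partial A_i}}{1+\Vol(\partial A_i)}\rightharpoonup\sigma .
\]
The measure $\sigma$ has mass at most $1$, and $c$ is a general fcurrent on $\overline D\times M$. Let $\bar c$ be the projection of $|c|$ to $E$. Since $c$ projects to $-\nabla1_A$, we have $\bar c\ge|\nabla1_A|$.

\emph{Step 2: the second variation.} Let $h=(v,\eta)$ be smooth with compact support in $D\times M$. Because the areas are bounded, replacing the paths of Proposition \ref{prop:transfer} by $\exp(sh)$ changes the first two derivatives of $P$ by $o(1)$. The second derivatives along $\exp(sh)$ and along $\Id+sh$ differ by the first derivative in the direction $\nabla_hh$. This field is of the same type as $h$, so the difference is again $o(1)$. Thus the second derivative of $P$ along $\Id+sh$ has nonnegative lower limit.

Take $v=\alpha(x)a$ with $|a|=1$. The cofactor formula shows that, after deformation by $\Id+sh$, the fcurrent $c_i$ takes on a field $\theta$ the value
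\begin{equation}\label{eq:cof}
\int\theta(x+s\alpha a,\,m+s\eta)\cdot\big[(1+s\,\partial_a\alpha)\,dc_i-s\,\nabla\alpha\,(a\cdot dc_i)\big].
\end{equation}
The enclosed volume becomes $|A_i|+s\int_{A_i}\partial_a\alpha$, so the second derivative of the term $\Psi$ is $O(\|\partial_a\alpha\|_\infty^2)$. If $\nu$ is the unit normal, the area element is multiplied by $|(1+s\partial_a\alpha)\nu-s(a\cdot\nu)\nabla\alpha|$, whose second derivative at $0$ is at most $|\nabla\alpha|^2$. By concavity of the logarithm, the area term contributes at most $\varepsilon\int|\nabla\alpha|^2d\sigma_i$.

Let $e\perp a$ be a unit vector, $\chi\in C_c^\infty(D)$ and $\psi\in C^\infty(E\times M)$. We use the two choices
\begin{align*}
(\alpha,\eta)&=\big(t^{-1}\chi\cos(t\,e\cdot x),\ -\chi\psi\sin(t\,e\cdot x)\big),\\
(\alpha,\eta)&=\big(t^{-1}\chi\sin(t\,e\cdot x),\ \chi\psi\cos(t\,e\cdot x)\big).
\end{align*}
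For both, $\alpha$ and $\partial_a\alpha$ are $O(1/t)$. Summed over the two choices, $\eta^2$, $\eta\nabla\alpha$ and $|\nabla\alpha|^2$ equal $\chi^2\psi^2$, $\chi^2\psi e$ and $\chi^2$, up to $O(1/t)$. The second derivative of the attachment term is $\re(\bar r_i\cdot F'')+|F'|^2$, where $F'$ and $F''$ are computed from \eqref{eq:cof}.

Add the two inequalities, let $i\to\infty$, and then let $t\to\infty$. With $b=b_r$, we obtain
\begin{multline}\label{eq:local}
2\int\chi^2\psi\,(\partial_mb\cdot e)\,(a\cdot dc)\\
\le\int\chi^2\psi^2\,\partial_m^2b\cdot dc+\varepsilon\int\chi^2d\sigma+C_\psi\Big(\int|\chi|\,d\bar c\Big)^2 .
\end{multline}
The last term bounds $|F'|^2$, and $C_\psi$ does not depend on $\chi$.

\emph{Step 3: localization.} By bounded approximation almost everywhere for $\bar c+\sigma$, inequality \eqref{eq:local} extends to indicators $\chi$ of Borel subsets of $D$. Let $D'$ be $D$ without the atoms of $\bar c$. Partition $D'$ into finitely many sets of $\bar c$-measure at most $\delta$, sum the inequalities, and let $\delta\to0$. The last term disappears.

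Write $c=\nu|c|$ with $|\nu|=1$, and choose $C_0$, depending only on the features, such that $\|\partial_m^2b\|_\infty\le C_0|r|$. We have proved that
\[
2\int_{D'\times M}\psi\,(\partial_mb\cdot e)(a\cdot\nu)\,d|c|\le C_0|r|\int_{D'\times M}\psi^2\,d|c|+\varepsilon .
\]
This extends to bounded Borel functions $\psi$. The choice $\psi=(\partial_mb\cdot e)(a\cdot\nu)/(C_0|r|)$ gives
\[
\int_{D'\times M}(\partial_mb\cdot e)^2(a\cdot\nu)^2\,d|c|\le C_0|r|\varepsilon .
\]
For unit vectors $\beta$ and $\nu$, the average of $(\beta\cdot e)^2(a\cdot\nu)^2$ over orthonormal pairs $(a,e)$ is positive. By compactness it is bounded below. Averaging therefore yields
\[
\int_{D'}g_r\,d\bar c\le\int_{D'\times M}|\partial_mb|^2\,d|c|\le C_1|r|\varepsilon .
\]
Now $\bar c\ge|\nabla1_A|$, and $|\nabla1_A|$ does not charge the countable set $D\setminus D'$. By Proposition \ref{prop:iso}, the left-hand side is at least a constant times $|r|^2$. This constant depends only on $v_0$, $D$ and the features. Hence $|r|\le C\varepsilon$.
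\end{proof}

For a given source and target, $J(0)$ is bounded independently of $\lambda$ and of $\varepsilon\le1$. One level $J_0$ thus covers every local minimizer that a descent started at the identity can reach. The deformed surfaces may fold, have nearly cancelling sheets, or carry rapidly oscillating signals.

\section{Conclusion and outlook}

The signal in a functional current supplies one more direction of oscillation, and this makes local minimality an overdetermined condition. For generic kernels, only exact matches satisfy it. For random Fourier features, it forces all but $\kappa$ features to be matched. When the signal of a surface can evolve, the same mechanism controls all local minimizers of a regularized functional below a given level.

Several questions remain. Theorem \ref{th:generic} applies to kernels arbitrarily close to the isotropic Gaussian, but we have not decided the case of that kernel itself. The unstable directions may have high frequency, and the constants of Theorem \ref{th:joint} come from compactness, so we obtain neither a mesh size nor a rate for a descent method. That theorem controls finitely many features; to deduce closeness in a characteristic norm one would also need a sufficiently good bound on the area. Finally, we do not know whether the bi-Lipschitz assumption can be removed from Corollary \ref{cor:lddmm}.

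\appendix
\section{Variations in the LDDMM framework}

The following proposition transfers optimality from the control $w$ to the final shape, with no bound on the deformation. The space $V$ is as in section \ref{sec:lddmm}. The $P_i$ are functions of the final diffeomorphism that are twice differentiable along the paths below, as are those used in that section.

\begin{prop}\label{prop:transfer}
Let $\lambda_i\downarrow0$, and let $w^i$ be local minimizers of $\lambda_i\int_0^1\|w_t\|_V^2dt+P_i(\Phi^w)$ such that $\lambda_i\int_0^1\|w_t^i\|_V^2dt$ is bounded. For each $h\in V$ there are diffeomorphisms $g_s^i$, $|s|\le1$, which map graphs to graphs and have the following properties.
\begin{enumerate}
\item[(i)] $g_0^i=\Id$, and $g_s^i(z)$ converges to $\exp(sh)(z)$ in $C^3$, jointly in $(s,z)$.
\item[(ii)] The functions $p_i(s)=P_i(g_s^i\circ\Phi^{w^i})$ satisfy $p_i'(0)\to0$ and $\liminf p_i''(0)\ge0$.
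\end{enumerate}
\end{prop}

\begin{proof}
We drop the index $i$. A local minimizer has constant speed. Indeed, let $\gamma_s(t)=t+s\varphi(t)$ with $\varphi\in C_c^\infty(0,1)$. The controls $\gamma_s'(t)w_{\gamma_s(t)}$ have the same endpoint as $w$ and tend to $w$ in $L^2$. Their kinetic energy is $\int\gamma_s'(\gamma_s^{-1}(t))\|w_t\|_V^2dt$. Differentiating at $s=0$ gives $\int\varphi'\|w_t\|_V^2dt=0$. In particular, $\|w_t\|_V\le C\lambda^{-1/2}$ almost everywhere.

Put $\tau=\lambda^{3/4}$ and perturb $w$ by $s\tau^{-1}1_{[1-\tau,1]}h$. The new endpoint is $g_s\circ\Phi^w$, where $g_s=\Theta_s\circ\Theta_0^{-1}$ and $\Theta_s$ is the time-one flow of
\[
t\mapsto sh+\tau\,w_{1-\tau+\tau t}.
\]
The second term has $C^4$ norm $O(\lambda^{1/4})$. Regard $s$ as an additional space variable. Gronwall's lemma, applied to the equations for the derivatives of order at most three, shows that $\Theta_s$ converges to $\exp(sh)$ in $C^3$. This gives (i).

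The perturbation changes the regularization term by
\[
2s\lambda\tau^{-1}\int_{1-\tau}^1\langle w_t,h\rangle_V\,dt+s^2\lambda\tau^{-1}\|h\|_V^2 .
\]
Local minimality therefore gives $|p'(0)|\le C\lambda^{1/2}\|h\|_V$ and $p''(0)\ge-2\lambda^{1/4}\|h\|_V^2$, which proves (ii).
\end{proof}

\end{document}
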